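\documentclass[12pt]{amsart}

\usepackage{amsfonts,amssymb}

\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\theoremstyle{definition}
\newtheorem{defin}[lem]{Definition}
\newtheorem{remark}[lem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\GST}{\mathrm{GST}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Influence, independence and variance]{Influence and independence in
symmetric $n$-player games: a short proof of connectedness}
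\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Suppose that $n$ players toss fair coins, and that each player's chance of
success is determined by the number of coins that match their own. The games of
this kind in which every coin influences every outcome, while the outcomes are
pairwise independent, form a space $\GST_n$. Steel and Taylor proved that this
space is disconnected for $n=3,4$ and connected for $n\geq 8$, and Molitor
proved that it is connected for $n=5,6,7$. We derive all of these results from
two elementary variance identities. The same argument identifies $\GST_n$ up to
homeomorphism: it is a convex set times a product of two spheres, with two
points deleted from the product of spheres when $n$ is odd.
\end{abstract}

\keywords{Conditional independence, causality, quadratic form, analysis of
variance}

\maketitle

\section{Introduction}

Effects that share their causes are usually correlated, but they need not be.
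Sober and Steel~\cite{SS} illustrated this with a drinking game for three
players. Each player shows a fist or an open hand at random, and a player whose
gesture is shown by $s$ players in all then drinks with probability $1/s$. Every
gesture matters to every player, and yet the outcomes of any two players are
independent.

Steel and Taylor~\cite{ST} allowed $n$ players and arbitrary probabilities
$p_1,\ldots,p_n$. They studied the `generalized symmetric tequila' space
$\GST_n\subseteq[0,1]^n$ of all choices that give both `influence' and
`independence' (see Section~\ref{sec:setup}). Their main result
\cite[Theorem~7.3 and Corollary~7.4]{ST} is that $\GST_n$ is disconnected for
$n=3,4$ and connected for $n\geq8$. In their proof, independence is expressed
as the vanishing of a quadratic form $\psi$, and there are then two substantial
steps. The first is to show that $\psi$ has at least two eigenvalues of each
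sign, by computing part of an $LDL^T$-decomposition of a perturbed Hessian
matrix. The second is to show, by Alexander duality, that deleting the points
where influence fails does not disconnect a certain product of spheres. This is
where $n\geq 8$ is needed.

Molitor~\cite{Mo} found the deleted points for $n=4,5,6,7$ by a separate
calculation in each case, and deduced that $\GST_n$ is connected for $n=5,6,7$
and has two components for $n=4$. (There is also a joint journal
version~\cite{MST}, which we have not been able to consult. Our numbering and
comparisons refer to \cite{ST} and~\cite{Mo}.)

Here we replace each of the two steps by one identity, valid for all $n\geq 3$.
The first writes $\psi$ as a difference of two variances, from which its
signature can be read off (Proposition~\ref{prop:signature}). The second shows
that, where influence fails, $-\psi$ is itself a variance
(Proposition~\ref{prop:palindromes}). It follows that at most two points are
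ever deleted from the product of spheres. We obtain the homeomorphism type of
$\GST_n$ in Theorem~\ref{thm:main}, which answers a question in
\cite[Section~8]{ST}, and the connectedness theorem in
Corollary~\ref{cor:connected}.

Several ingredients come from earlier work. The two criteria in
Section~\ref{sec:model}, which we reprove, are from~\cite{ST}, as is the idea of
shifting and rescaling a zero of $\psi$ to reach a product of spheres. The plan
of determining the deleted points exactly is Molitor's. Our first identity is
the classical relation between intraclass correlation and the analysis of
variance \cite[Chapter~VII]{F}, and the second is a case of the law of total
covariance. Our contribution is to apply them to this problem, after which no
matrix computations, binomial coefficients or homology are required.

\section{Formal Setup}\label{sec:setup}

Fix $n\geq3$. The \emph{causes} $C_1,\ldots,C_n$ are independent random
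variables, each uniform on $\{0,1\}$. For $\bp=(p_1,\ldots,p_n)\in\RR^n$, put
$$N_i=\#\{j: C_j=C_i\}\quad\text{and}\quad X_i=p_{N_i},$$
where the count includes $j=i$. Permuting the causes permutes the $X_i$, so
$X_1,\ldots,X_n$ are exchangeable. When $\bp\in[0,1]^n$, the \emph{effects}
$E_1,\ldots,E_n$ are $\{0,1\}$-valued random variables that are conditionally
independent given all the causes, with
$$\PP(E_i=1\mid C_1,\ldots,C_n)=X_i.$$

\begin{defin}[\cite{SS,ST}]
The cause $C_j$ \emph{influences} $E_i$ if, for some states of the other
causes, flipping $C_j$ changes $X_i$. Let $\Inf_n$ be the set of
$\bp\in[0,1]^n$ for which every cause influences every effect. Let $\Ind_n$ be
the set of $\bp\in[0,1]^n$ for which any two distinct effects are conditionally
independent given any single cause. Then
$$\GST_n=\Ind_n\cap\Inf_n.$$
\end{defin}

We write $\one=(1,\ldots,1)$ and call its multiples \emph{constant}. We call
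$\bp$ a \emph{palindrome} if $p_s=p_{n+1-s}$ for all $s$. The unit sphere in
$\RR^m$ is denoted by $S^{m-1}$.

\section{The GST model: two criteria}\label{sec:model}

We first translate the two conditions into statements about $\bp$, as in
\cite[Propositions 3.1 and 3.2]{ST}.

\subsection{Characterizing influence}

\begin{prop}\label{prop:influence}
A point $\bp\in[0,1]^n$ lies in $\Inf_n$ if and only if it is not a palindrome.
\end{prop}

\begin{proof}
Flipping $C_i$ changes $N_i$ from $s$ to $n+1-s$, and every
$s\in\{1,\ldots,n\}$ can occur. So $C_i$ influences $E_i$ exactly when $\bp$ is
not a palindrome. In that case $p_s\neq p_{s+1}$ for some $s$. For $j\neq i$,
flipping $C_j$ can change $N_i$ from $s$ to $s+1$, so $C_j$ influences $E_i$ as
well.
\end{proof}

\subsection{Characterizing independence}
Each $X_i$ depends linearly on $\bp$, so
$$\psi(\bp)=-\Cov(X_1,X_2)$$
is a quadratic form on $\RR^n$. It is the form that is written out in
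\cite[Eqn.~(3)]{ST}.

\begin{prop}\label{prop:independence}
A point $\bp\in[0,1]^n$ lies in $\Ind_n$ if and only if $\psi(\bp)=0$.
\end{prop}

\begin{proof}
Flipping all the causes at once preserves their distribution and changes no
$X_i$. Hence conditioning on one cause does not alter the joint distribution of
the effects. Two $\{0,1\}$-valued variables are independent exactly when they
are uncorrelated, and for $i\neq j$ we have
$\Cov(E_i,E_j)=\Cov(X_i,X_j)=-\psi(\bp)$.
\end{proof}

\section{The quadratic form $\psi$}\label{sec:form}

We now need to know the zeros of $\psi$, and which of them are palindromes.
From here on, let
$$k=\lfloor (n-1)/2\rfloor\quad\text{and}\quad l=\lfloor n/2\rfloor,
\quad\text{so that } k+l=n-1.$$

\subsection{The signature}

\begin{prop}\label{prop:signature}
There is a surjective linear map $(\bu,\bv):\RR^n\to\RR^k\times\RR^l$, with
kernel $\RR\one$, such that
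$$\psi(\bp)=\|\bu(\bp)\|^2-\|\bv(\bp)\|^2.$$
\end{prop}

\begin{proof}
Let $\overline X=(X_1+\cdots+X_n)/n$ and $\sigma^2=\Var(X_1)$. By
exchangeability,
$$\tfrac12\,\EE\big[(X_1-X_2)^2\big]=\sigma^2+\psi(\bp)
\quad\text{and}\quad
n\Var(\overline X)=\sigma^2-(n-1)\psi(\bp).$$
Subtracting and dividing by $n$ gives
\begin{equation}\label{eq:first}
\psi(\bp)=\frac1{2n}\,\EE\big[(X_1-X_2)^2\big]-\Var(\overline X).
\end{equation}
Define $\bd=(d_1,\ldots,d_k)$ and $\bh=(h_1,\ldots,h_l)$ by
$$d_s=p_s-p_{n-s},\qquad h_s=\frac{s\,p_s+(n-s)\,p_{n-s}}{n}-p_n,$$
and put $h_0=0$. Both vectors vanish if $\bp$ is constant. Conversely, if
$\bd=\mathbf 0$ then $p_s=p_{n-s}$ for $1\leq s\leq l$, and if also
$\bh=\mathbf 0$ then all these numbers equal $p_n$. So the linear map
$\bp\mapsto(\bd,\bh)$ has kernel $\RR\one$. It is surjective because $k+l=n-1$.

The causes divide the players into two groups, of sizes $T\leq n-T$, and $T$
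takes each of the values $0,\ldots,l$ with positive probability. Consider the
two terms of Eqn.~\eqref{eq:first} in turn.
\begin{itemize}
\item[(i)] For $1\leq s\leq k$, the event $\{T=s,\ C_1\neq C_2\}$ has positive
probability, and on it $X_1-X_2=\pm d_s$. Outside these events, $X_1=X_2$. Thus
$\frac1{2n}\EE[(X_1-X_2)^2]$ is a positive definite quadratic form in $\bd$.
\item[(ii)] We have $\overline X=p_n+h_T$, so $\Var(\overline X)=\Var(h_T)$,
which is zero only when $h_1,\ldots,h_l$ all equal $h_0=0$. Thus
$\Var(\overline X)$ is a positive definite quadratic form in $\bh$.
\end{itemize}
These forms can therefore be written as $\|A\bd\|^2$ and $\|B\bh\|^2$ with $A$
and $B$ invertible. Take $\bu=A\bd$ and $\bv=B\bh$.
\end{proof}

\begin{remark}
For $n=3$, Eqn.~\eqref{eq:first} reads
\begin{align*}
\psi(\bp)&=\tfrac1{12}(p_1-p_2)^2-\tfrac1{48}(p_1+2p_2-3p_3)^2\\
&=\tfrac1{16}(p_1-p_3)(p_1-4p_2+3p_3).
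\end{align*}
This recovers the two planes of \cite[Section~3.1]{ST}. The second of them
contains the drinking game $(1,\frac12,\frac13)$.
\end{remark}

\subsection{The zeros at which influence fails}
Let $\ba=(1,0,1,0,\ldots)\in\RR^n$. The vectors in the next proposition were
noted in \cite[Section~4.1]{ST}, and Molitor~\cite{Mo} showed that there are no
others when $4\leq n\leq7$.

\begin{prop}\label{prop:palindromes}
The palindromes $\bp$ with $\psi(\bp)=0$ form the line $\RR\one$ if $n$ is
even, and the plane $\RR\ba+\RR\one$ if $n$ is odd.
\end{prop}

\begin{proof}
Let $\bp$ be a palindrome. Flipping $C_i$ does not change $X_i$, so we may
compute $X_i$ as though $C_i=1$. With $J=C_3+\cdots+C_n$, this gives
$$X_1=p_{J+1+C_2}\quad\text{and}\quad X_2=p_{J+1+C_1}.$$
Given $J$, these two variables are independent, each with mean
$Y=(p_{J+1}+p_{J+2})/2$. Hence $\EE[X_1X_2]=\EE[Y^2]$ and
$\EE[X_1]=\EE[X_2]=\EE[Y]$, so
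\begin{equation}\label{eq:second}
\psi(\bp)=-\Var(Y).
\end{equation}
Since $J$ takes each of the values $0,\ldots,n-2$ with positive probability,
$\psi(\bp)=0$ if and only if $p_s+p_{s+1}$ does not depend on $s$. This says
that $p_s=p_{s+2}$ for all $s\leq n-2$, that is, $\bp\in\RR\ba+\RR\one$.
Finally, $\one$ is always a palindrome, while $\ba$ is one exactly when $n$ is
odd.
\end{proof}

\section{The Topology of $\GST_n$}\label{sec:topology}

\subsection{Homeomorphism type}
If $\bp$ is a non-constant zero of $\psi$, then $\|\bu(\bp)\|=\|\bv(\bp)\|>0$ by
Proposition~\ref{prop:signature}. So $\bp$ has a \emph{direction}
$$\delta(\bp)=\frac{(\bu(\bp),\bv(\bp))}{\|\bu(\bp)\|}\in S^{k-1}\times S^{l-1}.$$
We show that $\bp$ is determined by its direction together with its smallest
and largest coordinates. Let
$$\Delta=\{(\alpha,\beta):0\leq\alpha<\beta\leq1\},$$
which is a convex set, and let
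$$M_n=\begin{cases}
S^{k-1}\times S^{l-1}, & n\text{ even};\\
(S^{k-1}\times S^{l-1})\setminus\{\delta(\ba),-\delta(\ba)\}, & n\text{ odd}.
\end{cases}$$

\begin{thm}\label{thm:main}
For every $n\geq3$, the map $\Phi(\bp)=(\min\bp,\,\max\bp,\,\delta(\bp))$ is a
homeomorphism from $\GST_n$ onto $\Delta\times M_n$.
\end{thm}

\begin{proof}
Let $\bz\in S^{k-1}\times S^{l-1}$. By Proposition~\ref{prop:signature}, there
is a unique $\bq\in\RR^n$ with $q_n=0$ and $(\bu(\bq),\bv(\bq))=\bz$. This
vector is non-constant and depends continuously on $\bz$. The non-constant
zeros of $\psi$ with direction $\bz$ are precisely the vectors
$\lambda\bq+\mu\one$ with $\lambda>0$ and $\mu\in\RR$. Given
$(\alpha,\beta)\in\Delta$, exactly one of these has minimum $\alpha$ and
maximum $\beta$, namely
$$\alpha\one+(\beta-\alpha)\,\frac{\bq-(\min\bq)\one}{\max\bq-\min\bq}.$$
This vector lies in $[0,1]^n$ and is continuous in $(\alpha,\beta,\bz)$. So, by
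Proposition~\ref{prop:independence}, $\Phi$ maps the set of non-constant points
of $\Ind_n$ homeomorphically onto $\Delta\times S^{k-1}\times S^{l-1}$.

By Proposition~\ref{prop:influence}, we obtain $\GST_n$ by deleting the
palindromes from this set. By Proposition~\ref{prop:palindromes}, there are
none if $n$ is even. If $n$ is odd, they are the points of the form
$\lambda\ba+\mu\one$ with $\lambda\neq0$, and these are exactly the points with
direction $\pm\delta(\ba)$.
\end{proof}

\subsection{Connectedness of $\GST_n$}

\begin{cor}\label{cor:connected}
The space $\GST_n$ has exactly two components for $n=3,4$, and is
path-connected for all $n\geq5$.
\end{cor}

\begin{proof}
Since $\Delta$ is convex, it suffices to consider $M_n$. The space $M_3$ is
$S^0\times S^0$ with two of its four points deleted, and $M_4=S^0\times S^1$ is
a pair of circles. If $n\geq5$ then $k,l\geq2$, so $S^{k-1}\times S^{l-1}$ is a
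connected manifold of dimension at least two. Such a manifold is
path-connected, and remains so when finitely many points are deleted.
\end{proof}

\begin{remark}
Theorem~7.3 of~\cite{ST} is phrased in terms of the Hessian matrix $H_n$ of
$\psi$. It asserts connectedness when $n\geq8$ and $H_n$ has at least two
eigenvalues of each sign, and disconnectedness when $H_n$ has just one
eigenvalue of some sign. By Proposition~\ref{prop:signature} and Sylvester's
law of inertia, $H_n$ has exactly $k$ positive and $l$ negative eigenvalues.
The two conditions on the eigenvalues therefore mean $n\geq5$ and
$n\in\{3,4\}$, respectively. So Corollary~\ref{cor:connected} gives that
theorem too, without the hypothesis $n\geq8$.
\end{remark}

\section{Concluding comments}

Steel and Taylor also asked whether the components of $\GST_4$ are contractible
\cite[Section~8]{ST}. They are not, since by Theorem~\ref{thm:main} each is
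homeomorphic to $\Delta\times S^1$. For $n=3,4$ the two components are easy to
tell apart: here $\bu$ is a non-zero multiple of $d_1$, so they are
distinguished by the sign of $p_1-p_{n-1}$. The first connected example,
$\GST_5$, is the product of $\Delta$ and a twice-punctured torus.

The proof of Proposition~\ref{prop:signature} uses only that the causes are
exchangeable and that every joint state has positive probability. The
covariance form therefore has the same signature when the coins share a common
bias. Fairness is used in Proposition~\ref{prop:independence}, however, to show
that conditioning on one cause changes nothing. Our argument does not describe
the space obtained by requiring conditional independence for biased coins.

\end{document}
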